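# Minimax Delay of FDR-Controlled Change Detection When Sensors Can Be Paused and Reactivated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Chen and Li proposed SHEREF, a change detection rule that keeps the false discovery rate (FDR) below $\alpha$ at every time while an external controller selects up to $K$ active sensors. We ask how far its total detection delay can be reduced in the worst case over controllers, which may pause and reactivate sensors. We assume known pre- and post-change densities with Kullback–Leibler divergence $I$ and a square-integrable likelihood ratio. Suppose that $M$ sensors change during $T$ time points, and let $\ell=\log(KT/\alpha)$. If $M\le T/(7\ell^3)$ and $\alpha\le\ell^{-2}$, the minimax delay per change is $\ell/I+O(1)$, and SHEREF attains it. When $K$ and $M$ are powers of $T$, with $M$ polynomially smaller than $KT$, and $\alpha\to0$ subpolynomially, SHEREF is first-order minimax under arbitrary dependence between sensors. For independent sensors in the same regime, the minimax delay per change drops by $(\log T)/I$ as the exponent of $M$ passes one. Beyond this transition a new rule is first-order minimax, whereas SHEREF and its boosted versions are not.

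## I. Introduction

The classical theory of sequential change detection pairs its procedures with lower bounds. For one data stream, the CUSUM and Shiryaev–Roberts rules have essentially the smallest delay that a false alarm constraint permits [1]–[3].

When many streams have their own change points, the constraint is often a compound one such as the FDR. Optimality results under Bayesian models appear in [4], [5]. For a fixed set of independent streams, Gandy and Lau [6] control the FDR at each time using bounded CUSUM charts. Dandapanthula and Ramdas [7] control error relative to expected monitoring time, and prove first-order minimax optimality for a fixed number of independent Gaussian streams. Lee, Chen and Li [8] allow an external controller to reconfigure the network. Their SHEREF rule divides each Shiryaev–Roberts statistic by the elapsed time and applies the e-BH procedure [9].

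No delay bound is given in [8], and the division by time looks expensive: it adds a term of order $\log T$ to the delay. Such a term is needed when the probability of ever raising a false alarm is constrained [10], but the error budget in [8] is renewed at each time. Results on bandit multiple testing [11], [12] do not settle the matter either, because there the experimenter designs the sampling.

This paper gives matching bounds for the total average detection delay (TADD) of [8]. The densities are known and common to all sensors, and their likelihood ratio is square integrable. The worst case is taken over all controllers, including those that reactivate paused sensors and retain detected ones. Our contributions are the following.

1. *A lower bound for every rule.* For $M\le T/(7\ell^3)$, the worst-case delay per change is at least $(1-\beta(\alpha))\ell/I-O(1)$, even with independent sensors. Here $\beta(\alpha)$ is the power of the best level-$\alpha$ test based on one observation. Unlike the usual gain from FDR control, this bound does not improve as $M$ grows.

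2. *Optimality of SHEREF.* In this range, SHEREF is minimax up to an additive constant per change when $\alpha\le\ell^{-2}$. Under arbitrary dependence between sensors, it is first-order minimax throughout the regime of item 4.

3. *A faster rule for independent sensors.* We rank the sensors by their past data and use the current observations to certify an initial segment of the ranking. This rule is first-order minimax in the regime of item 4 when $\gamma>1$.

4. *A phase transition.* Let $K=T^{\theta+o(1)}$ and $M=T^{\gamma+o(1)}$ with $\gamma<1+\theta$, and let $\alpha\to0$ with $\log(1/\alpha)=o(\log T)$. In units of $(\log T)/I$, the minimax delay per change has the following limits.

| Sensors | $\gamma<1$ | $\gamma>1$ |
|---|---|---|
| Arbitrarily dependent | $1+\theta$ | $2+\theta-\gamma$ |
| Independent | $1+\theta$ | $1+\theta-\gamma$ |

The lower bounds use a controller that screens many unchanged sensors and retains those that resemble changed ones. Screening of this kind is the basis of distilled sensing [13]. Our thinning and resampling steps are forms of rejection and importance sampling, whose cost is known to be exponential in the divergence [14]. The new rule builds on ordered testing [15], [16] and on martingale bounds for the false discovery proportion [17].

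Section II states the problem and Section III describes the rules. Section IV gives the theorems, and Section V constructs the networks behind the lower bounds. Section VI concludes. Proofs are in the appendices.

## II. Problem Setup

### A. Reconfigurable Networks and Detection Rules

Sensors are indexed by $k\in\mathbf Z_+$ and times by $t=1,\dots,T$, where $T\ge3$. At time $t$, a controller chooses a set $A_t$ with $|A_t|\le K$. The values $X_{k,t}$, $k\in A_t$, are then observed, and a detection rule reports $D_{t+1}\subseteq A_t$.

The rule sees the observations and active sets up to time $t$, and it may randomize. The controller may use past observations, past detections and its own randomness. Let $\mathcal G_t$ be generated by $A_t$ and everything that precedes the observations at time $t$, including randomization already used.

### B. Change Point Model

Each sensor has a deterministic change point $\tau_k\in\{0,1,\dots,\infty\}$. We call it *changed* if $\tau_k<T$. The following special case of the model in [8] is assumed throughout.

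**Assumption II.1.** Given $\mathcal G_t$, each $X_{k,t}$ with $k\in A_t$ has density $f_0$ if $t\le\tau_k$ and $f_1$ if $t>\tau_k$. The two distributions are known and distinct, $f_1$ vanishes wherever $f_0$ does, and $L=f_1/f_0$ satisfies $\kappa^2:=\mathbf E_0L^2<\infty$.

Subscripts $0$ and $1$ on $\mathbf E$ and $P$ refer to i.i.d. sampling from $f_0$ and $f_1$. Define
$$
I=\mathbf E_1\log L,\qquad \rho=\mathbf E_0L^{1/2}=\mathbf E_1L^{-1/2}\in(0,1),
$$
$$
\beta(u)=\sup\{\mathbf E_1\varphi:\ 0\le\varphi\le1,\ \mathbf E_0\varphi\le u\},
$$
where $\varphi$ is a function of one observation. The Cauchy–Schwarz inequality gives $\beta(u)\le\kappa\sqrt u$. A Gaussian mean shift of $\mu$ standard deviations satisfies the assumption, with $I=\mu^2/2$ and $\kappa^2=e^{\mu^2}$. The letter $C$ denotes positive constants that depend only on $f_0$ and $f_1$.

A *network* consists of change points, a controller and a joint law of the data. Let $\mathcal N_{\rm GD}$ (general dependence) be the class of all networks satisfying Assumption II.1. Let $\mathcal N_{\rm ind}$ be the subclass in which the $X_{k,t}$, $k\in A_t$, are independent given $\mathcal G_t$.

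### C. False Discovery Rate and Detection Delay

As in [8], with deadline $\bar T=T+1$,
$$
\mathrm{FDR}_t=\mathbf E\,\frac{|\{k\in D_{t+1}:\tau_k\ge t\}|}{|D_{t+1}|\vee1},\qquad
\mathrm{TADD}=\mathbf E\sum_{t=1}^T\sum_{k\in A_t}1_{(\tau_k<t,\ k\notin D_{t+1})}.
$$
A pair $(k,t)$ counted by TADD is a *miss*. Time that a sensor spends inactive is not counted.

Fix $\alpha\in(0,1)$. A rule is *valid* on a class if $\mathrm{FDR}_t\le\alpha$ for every $t$ and every network in the class. For $*\in\{\mathrm{GD},\mathrm{ind}\}$ and $1\le M\le KT$, define
$$
V_*(M)=\inf_{\text{rules valid on }\mathcal N_*}\ \ \sup_{\substack{\text{networks in }\mathcal N_*\text{ with}\\ \text{at most }M\text{ changed sensors}}}\mathrm{TADD}.
$$
The rules may depend on $K,T,\alpha$ and $M$. Clearly $V_{\rm ind}(M)\le V_{\rm GD}(M)$. Our bounds involve
$$
\ell=\log\frac{KT}{\alpha},\qquad
\ell_{\rm GD}=\log\frac{KT}{\alpha\max(1,M/T)},\qquad
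\ell_{\rm ind}=\log\frac{KT}{\alpha M}.
$$

## III. Methods

### A. The SHEREF Procedures

Let $S_{k,0}=0$ and
$$
S_{k,t}=\begin{cases}(1+S_{k,t-1})L(X_{k,t}),&k\in A_t,\\ S_{k,t-1},&k\notin A_t.\end{cases}
$$
This is the recursion used in the proofs of [8], and we take it as the definition. (Equation (7) there, read literally, also sums over inactive starting times.)

SHEREF orders the active statistics as $S_{(1)}\ge S_{(2)}\ge\cdots$ and detects the first
$$
R_t=\max\{r:\ S_{(r)}\ge Kt/(\alpha r)\}
$$
sensors, with $\max\emptyset=0$. Its false discovery proportion is at most $\frac{\alpha}{Kt}\sum_{k:\tau_k\ge t}S_{k,t}$, and this sum has mean at most $Kt$. It is therefore valid on $\mathcal N_{\rm GD}$ [8, Theorem IV.2].

SHEREF-GD and SHEREF-TIPD first multiply $S_{k,t}$ by a $\mathcal G_t$-measurable factor $b_{k,t}\ge1$. For all three rules, with $b_{k,t}=1$ for SHEREF,
$$
y\,P_0\big(b_{k,t}S_{k,t}/t\ge y/\alpha\mid\mathcal G_t\big)\le\alpha(1+S_{k,t-1})/t,\qquad 1\le y\le K, \tag{1}
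$$
where $P_0$ means that $X_{k,t}$ is drawn from $f_0$. See [8, Eq. (13) and the proof of Theorem IV.4].

### B. A Rank-and-Pool Procedure

A controller can select sensors whose past looks suspicious, but it cannot select their next observations. If many such sensors are active and independent, those observations reveal how many of them are unchanged.

Let $B=\{x:L(x)>1\}$ and $\Delta=P_1(B)-P_0(B)>0$. Put
$$
U_{k,t}=\frac{P_1(B)-1_{(X_{k,t}\in B)}}{\Delta},\qquad c_\alpha=\frac{\log(2/\alpha)}{\alpha\Delta^2}.
$$
The conditional mean of $U_{k,t}$ is one before the change and zero after it.

**Algorithm 1 (Rank-and-pool).** At each time $t$:

1. Order the active sensors by decreasing $S_{k,t-1}$, breaking ties by index. Let $U_{(1)},U_{(2)},\dots$ be their values of $U_{k,t}$ in this order.
2. Set $R_t=\max\{r\le|A_t|:\ c_\alpha+\sum_{i\le r}U_{(i)}\le3\alpha r/8\}$.
3. Detect the first $R_t$ sensors, and update the statistics $S_{k,t}$.

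The algorithm does not use $K$, $T$ or $M$.

## IV. Theoretical Results

We begin with the lower bound for infrequent changes.

**Theorem IV.1.** If $M\le T/(7\ell^3)$, then
$$
V_{\rm GD}(M)\ge V_{\rm ind}(M)\ge\frac MI\big\{(1-\beta(\alpha))\ell-C\big\}.
$$

*Proof.* See Appendix A.

The next theorem bounds the delay of SHEREF and extends the lower bound to frequent changes under general dependence.

**Theorem IV.2.**

1. On every network in $\mathcal N_{\rm GD}$ with at most $M$ changed sensors, each of the three SHEREF rules has $\mathrm{TADD}\le\frac MI(\ell_{\rm GD}+C)$.
2. If $T\ge7\ell^4$ and $M\le KT/(7\ell^3)$, then
$$
V_{\rm GD}(M)\ge\frac MI\big\{(1-\beta(\alpha))\ell_{\rm GD}-3\log\ell-C\big\}.
$$

*Proof.* See Appendix A.

If $\alpha\le\ell^{-2}$, then $\beta(\alpha)\ell\le\kappa$. For such $\alpha$ and $M\le T/(7\ell^3)$, the two theorems give
$$
\big|V_*(M)/M-\ell/I\big|\le C
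$$
for both classes. No valid rule then improves on the worst case of SHEREF by more than a constant number of observations per change. For independent sensors and frequent changes, much more can be gained.

**Theorem IV.3.**

1. Algorithm 1 is valid on $\mathcal N_{\rm ind}$. On every network in this class with at most $M$ changed sensors, it has
$$
\mathrm{TADD}\le\frac MI(\ell_{\rm ind}+C)+\frac{CT\log(2/\alpha)}{\alpha^2}.
$$
2. If $T\ge7\ell^3$ and $\ell\le M\le KT/(4\ell^2)$, then
$$
V_{\rm ind}(M)\ge\frac MI\big\{(1-C\sqrt\alpha)\ell_{\rm ind}-C\big\}.
$$

*Proof.* See Appendix A.

Combining these bounds yields the phase transition.

**Theorem IV.4.** Let $T\to\infty$ with
$$
\frac{\log K}{\log T}\to\theta\in[0,\infty),\qquad \frac{\log M}{\log T}\to\gamma\in[0,1+\theta),\qquad \alpha\to0,\qquad \frac{\log(1/\alpha)}{\log T}\to0.
$$

1. The minimax delays satisfy
$$
\frac{I\,V_{\rm GD}(M)}{M\log T}\to1+\theta-(\gamma-1)^+,\qquad
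\frac{I\,V_{\rm ind}(M)}{M\log T}\to\begin{cases}1+\theta,&\gamma<1,\\1+\theta-\gamma,&\gamma>1.\end{cases}
$$
2. SHEREF attains the first limit. For every $\gamma\ne1$, the second is attained by the union of the detections of SHEREF and Algorithm 1, each run at level $\alpha/2$.
3. For $\gamma>1$, the worst-case TADD of each SHEREF rule over independent networks with at most $M$ changed sensors is asymptotic to
$$
\frac{2+\theta-\gamma}{1+\theta-\gamma}\,V_{\rm ind}(M).
$$

*Proof.* See Appendix A.

The last ratio equals three when $K=T$ and $M\approx T^{3/2}$. It is unbounded as $\gamma\uparrow1+\theta$.

Finally, the factor $1-\beta(\alpha)$ in Theorem IV.1 cannot be increased in general.

**Theorem IV.5.** Let $K=1$, and fix $\alpha$ and $M$. For both classes, $I\,V_*(M)/(M\log T)\to1-\beta(\alpha)$ as $T\to\infty$.

*Proof.* See Appendix A.

## V. Examples

The first example underlies all the lower bounds on $V_*$. Unchanged sensors are thinned so that the CUSUM statistic becomes the exact likelihood ratio between a changed sensor and a surviving unchanged one.

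**Example V.1 (Decoys).** The parameters are integers $J\ge1$ and $g\ge0$. Put
$$
a_*=(1-e^{-1/2})^{-1}(1-\rho^{1/2})^{-1},\qquad N=KT/(8a_*).
$$

*1) Pool.* The pool contains $m\in\{M-1,M\}$ sensors with $\tau_k=0$ and a Poisson$(N)$ number of *decoys* with $\tau_k=\infty$. They receive the labels $1,2,\dots$ in uniformly random order. Sensors outside the pool are unchanged and unused.

Each pool sensor has its own i.i.d. sequence $Y_1,Y_2,\dots$, independent of the other sensors, and reveals $Y_n$ at its $n$th activation. With $\Lambda_0=W_0=1$, define
$$
\Lambda_n=\Lambda_{n-1}L(Y_n),\qquad q_n=\min_{0\le u\le n}\Lambda_u,\qquad W_n=\max\{1,W_{n-1}L(Y_n)\}.
$$
By induction,
$$
q_nW_n=\Lambda_n. \tag{2}
$$

*2) Windows.* Time is divided into consecutive windows $w=(j,i)$, with $0\le j<J$ and $1\le i\le J$, in lexicographic order. For each sensor, set
$$
j_n=\Big\lfloor\max_{0\le u\le n}\log W_u\Big\rfloor,\qquad i_n=|\{0\le u\le n:j_u=j_n\}|,
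$$
and let $\nu$ be the first $n$ with $j_n\ge J$ or $i_n>J$. For $0\le n<\nu$, the observation $Y_{n+1}$ is *assigned* to window $(j_n,i_n)$. Successive observations are assigned to strictly later windows.

*3) Thinning.* A changed sensor is *due* in every window to which one of its observations is assigned. Each decoy draws an independent uniform variable $\xi$ on $(0,1)$. It is due in the window assigned to $Y_{n+1}$ if and only if $\xi\le q_n$.

*4) Scheduling.* For $w=(j,i)$, let
$$
a_w=\min(e^{-j},\rho^{i-1}),\quad c_w=M+J+\lceil2Na_w\rceil,\quad T_w=\lceil c_w/K\rceil+g,\quad K_w=\lceil c_w/T_w\rceil\le K.
$$
Window $w$ consists of $T_w$ time points with $K_w$ positions each. If more than $c_w$ sensors are due in $w$, the controller shuts down for the remaining time. Otherwise, it places the due sensors in the positions by a uniformly random injection.

Being due is defined from $(Y_n)$ and $\xi$, whether or not a shutdown occurs. Since $a_w\le e^{-j/2}\rho^{(i-1)/2}$, we have $\sum_wa_w\le a_*$ and $\sum_w2Na_w/K\le T/4$. The windows therefore fit within the horizon whenever
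$$
J^2\Big(\frac{M+J+1}{K}+1+g\Big)\le\frac{3T}{4}. \tag{3}
$$

Write $P^{(m)}$ and $\mathbf E^{(m)}$ for the resulting law and expectation. Given the pool size and the labels of the changed sensors, this is a network in $\mathcal N_{\rm ind}$. Its controller exempts a fixed list of labels from thinning, which the assumptions of [8] allow. Bounds on the FDR pass to $P^{(m)}$ by averaging, and a lower bound on TADD under $P^{(M)}$ holds for at least one of the averaged networks.

The second example uses dependence to defeat pooling.

**Example V.2 (Replicated sensors).** Take a network in $\mathcal N_{\rm ind}$ with capacity $\lfloor K/r\rfloor$ whose controller ignores detections. Replace each sensor by $r$ copies that share its observations, change point and activation times. The result belongs to $\mathcal N_{\rm GD}$ with capacity $K$.

The last example is an independent network on which the SHEREF rules are slow.

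**Example V.3 (Batches).** Given $n\le T/2$, put $Q=\lfloor T/(2n)\rfloor$ and $s=\lfloor M/Q\rfloor$, and suppose $1\le s\le K$. One unchanged sensor is active until time $T-nQ$. It is then replaced by $Q$ successive batches of $s$ new sensors with $\tau_k=0$, each batch active for $n$ time points. All observations are independent.

## VI. Conclusion

For known densities and unrestricted controllers, the $\log T$ term in the delay of SHEREF is unavoidable at small FDR levels when changes are infrequent. In the regime of Theorem IV.4, with $\gamma\ne1$, a first-order improvement is possible exactly when the sensors are independent and $\gamma>1$.

The lower bounds on $V_*$ use controllers that reactivate sensors and ignore detections. We make no claim for smaller classes of controllers. The constants have not been optimized, and the bounds concern long horizons. It remains open to describe the transition at $\gamma=1$, to remove the term $3\log\ell$ from Theorem IV.2, and to extend Theorem IV.5 to $K>1$.

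## Appendix A. Proofs of the Results in Section IV

For a changed sensor $k$, let $Z_{k,n}$ be the log-likelihood ratio of its first $n$ post-change observations, continued with independent draws after its last activation. Activation is decided before the observation is drawn, so these observations are i.i.d. with density $f_1$. After the $n$th of them, $n\ge1$, the recursion gives
$$
S_{k,t}\ge e^{Z_{k,n}}. \tag{4}
$$

In Example V.1, let $o$ be a tagged changed sensor and $p_w$ the probability that it is due in $w$. Let $\phi_{k,w}$ indicate that sensor $k$ is activated in $w$ and detected at that time. Let $\phi'_{k,w}$ indicate that, in addition, no changed sensor other than $k$ is active at that time.

**Proof of Theorem IV.1.** We use only the following consequence of validity:
$$
P\big(D_{t+1}\ne\emptyset\text{ and }\tau_k\ge t\text{ for all }k\in A_t\big)\le\alpha \tag{5}
$$
for every $t$ and every independent network whose controller ignores detections.

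Take $J=\lfloor\log(N/\alpha)\rfloor$, so that $\ell-C\le J\le\ell$. If $J<1$, the claim is trivial. Otherwise, use Example V.1 with $g=MJ$. The left side of (3) is at most $5MJ^3\le5T/7$, so the windows fit.

Given that $o$ is activated in $w$, any other specified sensor shares its time point with probability at most $1/T_w\le1/(MJ)$. By Lemma B.2(b), the probability that $o$ is activated in $w$ without another changed sensor is thus at least $p_w(1-J^22^{-J}-1/J)$. Subtracting the bound of Lemma B.4 gives
$$
P^{(M)}(o\text{ is missed in }w)\ge p_w\Big(1-\beta(\alpha)-J^22^{-J}-\frac1J\Big)-\kappa\sqrt{\frac{\alpha e^{j+1}p_w}{N}}.
$$
Sum over $w$. By Lemma B.2(a), $(J^22^{-J}+1/J)\sum_wp_w\le C$. Since $e^J\le N/\alpha$, the square-root terms sum to at most $C\sum_{j<J}e^{(j-J)/2}\le C$. The expected number of misses of $o$ is therefore at least $(1-\beta(\alpha))J/I-C$. All $M$ changed sensors have this expectation, which proves the claim. ∎

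**Proof of Theorem IV.2.** *Part 1.* On any history, a sensor missed by a boosted rule is also missed by SHEREF. It suffices to count the latter misses.

Put $u=\max(1,M/T)$. An undetected sensor of rank $r$ has $S_{k,t}<KT/(\alpha r)$. If also $S_{k,t}\ge KT/(\alpha u)$, then $r<u$. There are no such sensors when $u=1$, and fewer than $M/T$ per time point otherwise. They account for at most $M$ misses in total.

By (4), every other miss corresponds to a distinct pair $(k,n)$ with $Z_{k,n}\le\ell_{\rm GD}$. Lemma B.1 completes the bound.

*Part 2.* Let $r=\lceil7M\ell^3/T\rceil\le K$. If $r=1$, apply Theorem IV.1. Otherwise,
$$
r\le14M\ell^3/T\le2M/\ell.
$$
The conditions $T\ge3$ and $T\ge7\ell^4$ force $\ell\ge2$, so $r\le M$. Set $K'=\lfloor K/r\rfloor$, $M'=\lfloor M/r\rfloor$ and $\ell'=\log(K'T/\alpha)$. Using $K'\ge K/(2r)$, we obtain
$$
\ell_{\rm GD}-3\log\ell-\log28\le\ell'\le\ell,\qquad 1\le M'\le\frac{T}{7\ell'^3},\qquad M\Big(1-\frac2\ell\Big)\le rM'\le M.
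$$

Given a rule valid on $\mathcal N_{\rm GD}$, construct a rule for capacity $K'$ as follows. Draw one index uniformly from $\{1,\dots,r\}$. Run the given rule on the replicated data of Example V.2, and detect a sensor when its copy with that index is detected.

The new rule satisfies (5), because on the event in (5) the given rule has false discovery proportion one. Its TADD is $1/r$ times that of the given rule on the replicated network. By the proof of Theorem IV.1, on some replicated network the given rule therefore has
$$
\mathrm{TADD}\ge\frac{rM'}I\big\{(1-\beta(\alpha))\ell'-C\big\}\ge\frac MI\big\{(1-\beta(\alpha))\ell'-2-C\big\}.
$$
The lower bound on $\ell'$ finishes the proof. ∎

**Proof of Theorem IV.3.** *Part 1, validity.* Fix $t$ and condition on $\mathcal G_t$, which fixes the ordering. Let $v_t(r)$ be the number of pre-change sensors among the first $r$, and let $G_r=\sum_{i\le r}U_{(i)}-v_t(r)$.

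The increments of $G_r$ are independent and centered, and each lies in an interval of length $1/\Delta$. With $\lambda=\alpha\Delta^2$, Hoeffding's lemma shows that $\exp\{\lambda(\pm G_r-\alpha r/8)\}$ are supermartingales. By Ville's inequality, the variables $\zeta_t^\pm=\max_{0\le r\le|A_t|}(\pm G_r-\alpha r/8)$ satisfy
$$
P(\zeta_t^\pm\ge x\mid\mathcal G_t)\le e^{-\lambda x},\qquad x\ge0. \tag{6}
$$
In particular, $\zeta_t^-<c_\alpha$ with probability at least $1-\alpha/2$. On that event, if $R_t\ge1$,
$$
v_t(R_t)\le\sum_{i\le R_t}U_{(i)}+c_\alpha+\frac{\alpha R_t}8\le\frac{\alpha R_t}2.
$$
Hence $\mathrm{FDR}_t\le\alpha$.

*Part 1, delay.* Let $h=KT/(\alpha M)>1$. If $S_{k,t-1}<h$ at the $n$th post-change observation of sensor $k$, then $Z_{k,n-1}\le\log h$. By Lemma B.1, such observations contribute at most $M(\ell_{\rm ind}/I+C)$ to TADD.

The active sensors with $S_{k,t-1}\ge h$ form an initial segment of the ordering. Let $r_t$ be its length. If any of them is missed, then $r_t$ fails the test in Step 2, so
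$$
\frac{3\alpha r_t}8<c_\alpha+v_t(r_t)+\zeta_t^++\frac{\alpha r_t}8.
$$
The number of these misses is thus at most $(4/\alpha)\{c_\alpha+\zeta_t^++v_t(r_t)\}$. By (6), $\mathbf E\zeta_t^+\le1/\lambda$. Summed over $t$, the first two terms contribute at most $CT\alpha^{-2}\log(2/\alpha)$.

For the third term, let $\psi(x)=\min(x,\sqrt{hx})$, which is concave and 1-Lipschitz. Jensen's inequality gives $\mathbf E_0\psi(xL)\le\psi(x)$ for all $x\ge0$. For $x\ge h$, we have the stronger bound $\mathbf E_0\psi(xL)\le\rho\sqrt{hx}\le\psi(x)-(1-\rho)h$. Consequently,
$$
\mathbf E_0\psi\big((1+x)L\big)\le\psi(x)+1-(1-\rho)h\,1_{(x\ge h)}.
$$
Apply this with $x=S_{k,t-1}$ at each pre-change activation, and sum over $t$ and $k$. There are at most $KT$ activations, $\psi(0)=0$ and $\psi\ge0$. Therefore
$$
\sum_t\mathbf E\,v_t(r_t)\le\frac{KT}{(1-\rho)h}=\frac{\alpha M}{1-\rho}.
$$
The third term contributes at most $CM$, which proves Part 1.

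*Part 2.* Take $J=\lfloor\log(N/(\alpha M))\rfloor$, so that $\ell_{\rm ind}-C\le J\le\ell_{\rm ind}$. We may again assume $J\ge1$. Use Example V.1 with $g=0$. The left side of (3) is at most $T/4+3\ell^3\le3T/4$. Since $J\le\ell\le M$,
$$
T_wK_w\le c_w+T_w\le2c_w\le6M+4Ne^{-j}.
$$

At most $K_w$ sensors are active at a time in window $w$. Validity under $P^{(M-1)}$ thus bounds the expected number of false detections at each such time by $\alpha K_w$. With $\Gamma_w$ the set of decoys due in $w$, this gives
$$
\mathbf E^{(M-1)}\sum_{k\in\Gamma_w}\phi_{k,w}\le\alpha(6M+4Ne^{-j}).
$$
Lemma B.3, the Cauchy–Schwarz inequality and Lemma B.2(c) now yield
$$
\mathbf E^{(M)}\phi_{o,w}\le\frac1N\sqrt{\kappa^2Ne^{j+1}p_w}\,\sqrt{\alpha(6M+4Ne^{-j})}\le C\sqrt{p_w}\,\big(e^{(j-J)/2}+\sqrt\alpha\big).
$$
By Lemma B.2(a), the sum over $w$ is at most $C+C\sqrt\alpha J$. By parts (a) and (b) of that lemma, the expected number of activations of $o$ is at least $J/I-C$. Subtracting and multiplying by $M$ proves the claim. ∎

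**Proof of Theorem IV.4.** Divided by $\log T$, the quantities $\ell$, $\ell_{\rm GD}$ and $\ell_{\rm ind}$ tend to $1+\theta$, $1+\theta-(\gamma-1)^+$ and $1+\theta-\gamma$. Also $\beta(\alpha)\to0$.

The conditions of Theorem IV.2 hold eventually. This gives the first limit and its attainment by SHEREF. For $\gamma<1$, the second limit follows from Theorem IV.1 and $V_{\rm ind}\le V_{\rm GD}$. For $\gamma>1$, it follows from Theorem IV.3, since $T\alpha^{-2}\log(2/\alpha)=o(M)$.

The false discovery proportion of a union is at most the sum of the two proportions, so the union rule is valid on $\mathcal N_{\rm ind}$. Each of its misses is a miss of both components, so it obeys both upper bounds at level $\alpha/2$. This proves Parts 1 and 2.

The upper bound in Part 3 follows from Theorem IV.2. For the lower bound, fix $\varepsilon\in(0,1)$ and use Example V.3 with $n=\lfloor(1-\varepsilon)\ell_{\rm GD}/I\rfloor$. Then $s=T^{\gamma-1+o(1)}$, so eventually $1\le s\le K$, and $sQ\sim M$.

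During a batch, $t\ge T/2$ and $R_t\le s$. A detection therefore requires $b_{k,t}S_{k,t}/t\ge K/(\alpha s)$. By (1) with $y=K/s$, its conditional probability is at most
$$
\beta\Big(\frac{2\alpha s(1+S_{k,t-1})}{KT}\Big). \tag{7}
$$
Throughout the batch, $S_{k,t-1}\le n\exp(\max_{0\le u\le n}Z_{k,u}-\min_{0\le u\le n}Z_{k,u})$. By the strong law, this bound is $\exp\{(1-\varepsilon+o_P(1))\ell_{\rm GD}\}$, whereas $KT/(\alpha s)=\exp\{(1+o(1))\ell_{\rm GD}\}$. The expectation of (7) thus tends to zero, uniformly over the batch. Hence $\mathrm{TADD}\ge(1-o(1))Mn$. Let $\varepsilon\downarrow0$. ∎

**Proof of Theorem IV.5.** Theorem IV.1 gives the lower bound. For the upper bound, take the union of SHEREF at level $\varepsilon\alpha$ and the most powerful level-$(1-\varepsilon)\alpha$ test of the current observation. This rule is valid, and the test has power at least $(1-\varepsilon)\beta(\alpha)$.

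A miss at the $n$th post-change observation requires both that the test accepts and that $Z_{k,n}\le x:=\log(T/(\varepsilon\alpha))$. Let $\sigma_x$ be as in Lemma B.1. The event $\{n\le\sigma_x\}$ depends only on earlier observations. The expected number of misses per changed sensor is therefore at most
$$
\{1-(1-\varepsilon)\beta(\alpha)\}\,\mathbf E_1\sigma_x+C.
$$
Apply Lemma B.1, let $T\to\infty$, and then let $\varepsilon\downarrow0$. ∎

## Appendix B. Supporting Lemmas

**Lemma B.1.** Let $Z_n=\log\Lambda_n$ under $P_1$, and let $\sigma_x=\inf\{n:Z_n>x\}$ for $x\ge0$. Then
$$
\mathbf E_1\sigma_x\le x/I+C,\qquad \mathbf E_1|\{n>\sigma_x:Z_n\le x\}|\le C.
$$
In particular, $\mathbf E_1|\{n\ge0:Z_n\le x\}|\le x/I+C$.

*Proof.* Lorden's inequality [18] states that a random walk with i.i.d. increments of mean $I>0$ satisfies $\mathbf E(Z_{\sigma_x}-x)\le\mathbf E[(Z_1^+)^2]/I$ for all $x\ge0$. The right side is finite because $\mathbf E_1L=\kappa^2$. Wald's identity gives the first bound.

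By the strong Markov property, the second expectation is at most $\sum_{n\ge1}P_1(Z_n<0)$. Each term is at most $\mathbf E_1e^{-Z_n/2}=\rho^n$. ∎

The remaining lemmas concern a window $w=(j,i)$ of Example V.1. Let $\Gamma_w$ be the set of decoys due in $w$. For a sensor $k$ whose observation $Y_{n+1}$ is assigned to $w$, write $W^{(k)}=W_n$ and $L^{(k)}=L(Y_{n+1})$. Put $\Sigma_w=\sum_{k\in\Gamma_w}W^{(k)}$.

**Lemma B.2.**

(a) For each $j$, $\sum_i\sqrt{p_{(j,i)}}\le C$. Moreover, $(J-C)/I\le\sum_wp_w\le CJ$.

(b) $P^{(M)}(o\text{ is activated in }w)\ge p_w(1-J^22^{-J})$.

(c) $\mathbf E\Sigma_w=Np_w$, $\operatorname{Var}\Sigma_w\le Ne^{j+1}p_w$, and $\mathbf E\sum_{k\in\Gamma_w}(W^{(k)}L^{(k)})^2\le\kappa^2Ne^{j+1}p_w$.

*Proof.* Let $\sigma$ be the first $n\ge0$ with $W_n\ge e^j$.

(a) If $(j_n,i_n)=(j,i)$, then $n=\sigma+i-1$ and $e^{j+1}>W_n\ge e^j\Lambda_n/\Lambda_\sigma$. Under $P_1$, the probability that this happens for some $n$ is therefore at most
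$$
P_1(Z_{i-1}<1)\le e^{1/2}\rho^{i-1}.
$$
This proves both upper bounds. Taking $i=J+1$ also gives $P_1(j_\nu<J)\le Je^{1/2}\rho^J$.

Under $P_1$, the process $1/\Lambda_n$ is a nonnegative supermartingale. Ville's inequality gives $P_1(-\log q_\nu\ge x)\le e^{-x}$, and hence $\mathbf E_1\log q_\nu\ge-1$. The stopping time $\nu$ is at most $J^2$ and has mean $\sum_wp_w$. By Wald's identity, (2) and $W_\nu\ge1$,
$$
I\sum_wp_w=\mathbf E_1\log W_\nu+\mathbf E_1\log q_\nu\ge J(1-Je^{1/2}\rho^J)-1\ge J-C.
$$

(b) A decoy due in $w$ has $\sigma<\infty$ and $\xi\le q_\sigma$. By (2), this event has probability at most $e^{-j}\mathbf E_0[\Lambda_\sigma1_{(\sigma<\infty)}]\le e^{-j}$. Such a decoy also has $\xi\le q_{i-1}\le\Lambda_{i-1}^{1/2}$, an event of probability at most $\rho^{i-1}$.

Thus $|\Gamma_w|$ is Poisson with mean at most $Na_w$. Markov's inequality applied to $2^{|\Gamma_w|}$ gives
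$$
P(|\Gamma_w|>2Na_w+J)\le e^{Na_w}2^{-2Na_w-J}\le2^{-J}.
$$
A shutdown requires one of these $J^2$ events. They are independent of whether $o$ is due, which proves (b).

(c) Let $H_n$ be the event that $Y_{n+1}$ is assigned to $w$. It depends only on $Y_1,\dots,Y_n$, and these events are disjoint. By (2), one decoy contributes to $\Sigma_w$ a variable with mean
$$
\sum_n\mathbf E_0[q_nW_n1_{H_n}]=\sum_nP_1(H_n)=p_w.
$$
This variable is less than $e^{j+1}$, so its second moment is at most $e^{j+1}p_w$. The compound Poisson formulas give the first two claims. The third follows because $Y_{n+1}$ is independent of $(\xi,Y_1,\dots,Y_n)$. ∎

The next lemma exchanges one changed sensor for a weighted sum over decoys. Its first step is an instance of the Mecke formula [19].

**Lemma B.3.** For every detection rule,
$$
\mathbf E^{(M)}\phi_{o,w}=\frac1N\,\mathbf E^{(M-1)}\sum_{k\in\Gamma_w}W^{(k)}L^{(k)}\phi_{k,w}.
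$$
The same identity holds with $\phi'$ in place of $\phi$.

*Proof.* A Poisson$(N)$ variable $\Pi$ satisfies $nP(\Pi=n)=NP(\Pi=n-1)$. By exchangeability of the decoys, the right side therefore equals $\mathbf E[W^{(o)}L^{(o)}\phi_{o,w}]$ in a pool with $M-1$ changed sensors, Poisson$(N)$ decoys and one additional decoy $o$. The integrand is zero when $o$ is not due.

Condition on the labels, the other sensors, and the randomness used for placement and by the rule. Let $F_n(Y_1,\dots,Y_{n+1})$ be the value of $1_{H_n}\phi_{o,w}$ when $o$ produces these observations and is exempt from thinning. Since $q_n$ is nonincreasing, the decoy $o$ is treated exactly as an exempt sensor through window $w$ on $H_n\cap\{\xi\le q_n\}$. On $H_n\cap\{\xi>q_n\}$, it is not due. Integrating over $\xi$ and using (2), we obtain
$$
\sum_n\mathbf E_0[q_nW_nL(Y_{n+1})F_n]=\sum_n\mathbf E_0[\Lambda_{n+1}F_n]=\sum_n\mathbf E_1F_n.
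$$
After the conditioning is removed, this is $\mathbf E^{(M)}\phi_{o,w}$. The extra condition in $\phi'$ involves only the change points of other sensors, so the same argument applies. ∎

The last lemma explains why the bound in Theorem IV.1 does not improve with $M$. A surviving decoy could be presented at any time in its window, so the same decoys constrain the rule at all of those times.

**Lemma B.4.** If the rule satisfies (5), then
$$
\mathbf E^{(M)}\phi'_{o,w}\le p_w\beta(\alpha)+\kappa\sqrt{\alpha e^{j+1}p_w/N}.
$$

*Proof.* Work under $P^{(M-1)}$. If $\Sigma_w>0$, draw $k^*\in\Gamma_w$ with probabilities $W^{(k)}/\Sigma_w$, before the placement in $w$. Let $X^*$ be its observation assigned to $w$, and put $\phi^*=\phi'_{k^*,w}$. If $\Sigma_w=0$, set $\phi^*=0$ and draw $X^*$ independently from $f_0$. Then $X^*$ has density $f_0$ and is independent of $\Sigma_w$.

We first show that $\mathbf E\phi^*\le\alpha$. For each time $t$ in $w$, modify the controller as follows. If it reaches $w$ without shutting down and $\Sigma_w>0$, it draws $k^*$ and conditions its random placement on $k^*$ being active at time $t$. This uses only earlier observations, the list of exempt labels and private randomness. The modified law is therefore again a mixture of independent networks whose controllers ignore detections.

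Under the modified law, $\phi^*=1$ implies the event in (5) at time $t$, so it has probability at most $\alpha$. Under the original controller, the time given to $k^*$ is uniform on the window, conditionally on the past. Hence $\mathbf E\phi^*$ is the average of these $T_w$ probabilities, and $\mathbf E\phi^*\le\alpha$.

The test $x\mapsto\mathbf E[\phi^*\mid X^*=x]$ thus has level $\alpha$, so $\mathbf E[L(X^*)\phi^*]\le\beta(\alpha)$. By Lemma B.3 and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mathbf E^{(M)}\phi'_{o,w}&=\mathbf E\Big[\frac{\Sigma_w}NL(X^*)\phi^*\Big]\\
&\le p_w\beta(\alpha)+\mathbf E\Big[\Big|\frac{\Sigma_w}N-p_w\Big|L(X^*)\phi^*\Big]\\
&\le p_w\beta(\alpha)+\kappa\sqrt{\alpha\operatorname{Var}(\Sigma_w/N)}.
\end{aligned}
$$
Lemma B.2(c) completes the proof. ∎
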